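\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\ulp}{ulp}
\DeclareMathOperator{\SR}{SR}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{Stochastic Rounding in Linear Projection Layers:\\
A Two-Sided Error Estimate for Every Input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How large is the error that stochastic rounding (SR) commits on a given
projection $y=hW+b$? The vector Bienaym\'e--Chebyshev bound of Chatelain and
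de Oliveira Castro gives a worst-case envelope. We show that an explicit sum,
computed in one exact forward pass, gives the error from above and from below.

The estimate holds for every input and every reduction length $n$, with no model
for the data or for the roundoff. It gives the standard deviation of each output
up to a relative margin $\eps$ around the powers of two and a remainder of order
$(u/\eps)(|h||W|+|b|)$, where $u$ is the floating-point spacing at $1$. This order
is optimal. The realized error norm concentrates, with logarithmic dependence on
the failure probability down to probabilities exponentially small in $1/u$.

As a consequence, we find the best possible mean-square coefficient in the
Bienaym\'e--Chebyshev bound, leading constant included, as $n\to\infty$ and
$u\to0$ at arbitrary rates.
\end{abstract}

\section{Introduction}

Transformer inference spends most of its arithmetic on affine projections
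$y=hW+b$, where $W$ has $n$ rows and $m$ columns. Suppose that each output is
accumulated from left to right under stochastic rounding (SR) with $t$
significand bits, and put $u=2^{1-t}$. The vector Bienaym\'e--Chebyshev bound of
\citet{CO26} states that, with probability at least $1-\alpha$,
\begin{equation}\label{eq:source}
 \|\hat y-y\|_2\le\frac1{\sqrt\alpha}\sqrt{(1+u^2)^{n+1}-1}\;\|c\|_2,
 \qquad c=|h||W|+|b|.
\end{equation}

This guarantee says little about the error of a particular layer. It sees the data
only through $c$, although two inputs with the same $c$ can have very different
errors. Its coefficient grows exponentially once $nu^2$ exceeds $1$, and its
confidence multiplier is polynomial in $1/\alpha$. It is also one-sided, so it
cannot show that SR is harmful at a given site, as the experiments of \citet{CO26}
find it to be at the language-model head.

A sharper analysis has to handle feedback. The variance of one rounding depends on
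the last bits of the computed accumulator, and earlier errors can move that
accumulator by many units in the last place, or into another binade. We therefore
ask: \emph{can the SR error of a given projection be determined, from above and
from below, from its exact evaluation alone?} We make three contributions.

\begin{itemize}[leftmargin=1.5em]
\item We prove a \textbf{two-sided estimate for every input}
(Theorem~\ref{thm:main}), with leading constant $1$ on both sides and no
restriction on $n$. Its upper half implies \eqref{eq:source} when $n\ge575$ and
$t\ge3$. Its remainder has optimal order (Proposition~\ref{prop:remainder}).
\item We prove \textbf{concentration of the error norm}. The factor
$1/\sqrt\alpha$ disappears from the leading term. When the two sides of the
estimate meet, we obtain a law of large numbers for $\|\hat y-y\|_2$ and a central
limit theorem for a single output (Corollary~\ref{cor:limit}).
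\item We determine the \textbf{optimal worst-case coefficient}
(Theorem~\ref{thm:worst}). The best mean-square replacement for
$\sqrt{(1+u^2)^{n+1}-1}$ is asymptotic to $\sqrt{u\,\Phi((n+1)u)}$, for an
explicit function $\Phi$.
\end{itemize}

\paragraph{Disclaimer on AI usage.}
This manuscript was produced by an AI system. It reports no new experiments.

\section{Background and related work}

\subsection{Stochastic rounding}

Let $\F$ be the binary floating-point numbers with $t\ge3$ significand bits, so
that $u\le1/4$. As for \eqref{eq:source}, overflow and underflow are excluded: the
exponent range is unbounded. Put $\ulp(z)=u\,2^{\lfloor\log_2|z|\rfloor}$ and
$\ulp(0)=0$.

For a power of two $g$, let $R_g(z)$ be the random rounding of $z$ to one of its
two neighbors in $g\Z$ that has mean $z$. Points of $g\Z$ are left unchanged, and
$R_0$ is the identity. Then $\SR(z)=R_{\ulp(z)}(z)$. Every rounding uses a fresh
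independent draw. The variance of $R_g(z)$ is
\[
 v(z,g)=\delta(g-\delta),\qquad \delta=\dist(z,g\Z),
\]
with $v(z,0)=0$. Since $0$ is a grid point, rounding never reverses a sign, and
\begin{equation}\label{eq:basic}
 v(z,g)\le\min\{g|z|,\,g^2/4\},\qquad v(z+g,g)=v(z,g),\qquad \E|R_g(z)|=|z|.
\end{equation}

All computed quantities take finitely many values. Write $X\preceq Y$ if
$\E f(X)\le\E f(Y)$ for every convex $f$. SR is the one-dimensional case of dual
quantization, whose relation to this convex order is studied by \citet{JP19}. We
need only the following standard facts.

\begin{lemma}[Convex order]\label{lem:cx}
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item $X\preceq R_g(X)$. If $g\le g'$, then $R_g(z)\preceq R_{g'}(z)$, and hence
$v(z,g)\le v(z,g')$.
\item If $X\preceq Y$ and $X'\preceq Y'$, then $X+X'\preceq Y+Y'$, provided that
the two terms of each sum are independent.
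\item If $X\preceq Y$, then $\SR(X)\preceq\SR(Y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim is Jensen's inequality. The grids are nested, so $R_{g'}(R_g(z))$
has mean $z$ and is supported on the neighbors of $z$ in $g'\Z$. It thus has the
law of $R_{g'}(z)$, which completes (a). For (b), replace one term at a time,
conditioning on the other. For (c), the function $z\mapsto\E f(\SR(z))$ is the
supremum of $f$ and of its secant lines through consecutive points of $\F$, so it
is convex.
\end{proof}

\subsection{Forward error bounds for reductions}

Most analyses retain two properties of SR: its relative errors are bounded and
mean-independent. Martingale inequalities then give upper bounds of order
$\sqrt n\,u$ \citep{IZ20,CHM21}. \citet{HI23} express such bounds through the exact
partial sums, for any summation tree, with a higher-order factor that grows
exponentially in $nu^2$ for sequential sums. \citet{ESOP23} prove the variance
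bound behind \eqref{eq:source}, and \citet{BLH26} extend it to random inputs.
These two properties allow every error to vanish, so they cannot yield a lower
bound.

The closest work in aim is that of \citet{Sao26}. They give an exact recurrence
for the mean-square error, whose terms are expectations over the unknown laws of
the computed operands. Their closed forms model the local variance at $z$ as a
calibrated multiple of $u^2z^2$, and their two-sided estimates for matrix products
assume that such a comparison holds on average. We need no such assumption, but we
treat only sequential accumulation.

The case of equal summands is known from approximate counting \citep{Mor78}. For a
floating-point counter, \citet{Csu09} obtains an asymptotic relative variance
between about $u/3$ and $3u/8$, and \citet{ST16} bound the variance of sums of
counters. Saturation of the error at order $\sqrt u$, and the limiting constant
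$3/8$ in Theorem~\ref{thm:worst}, go back to this literature. We also use the fact
that $\dist(a+z,\F)\le|z|$ for $a\in\F$, which underlies the round-to-nearest
bounds of \citet{JR13}.

\subsection{The computation under study}

Put $N=n+1$. For output $i$, let $x_k=h_kW_{ki}$ for $k\le n$ and $x_N=b_i$, where
the entries of $h,W,b$ lie in $\F$. The exact and computed partial sums are
\[
 s_0=\hat s_0=0,\qquad s_k=s_{k-1}+x_k,\qquad
 \hat s_k=\SR\bigl(\hat s_{k-1}+\SR(x_k)\bigr),
\]
and the error $e_i=\hat s_N-s_N$ has mean zero. Our proofs apply to arbitrary real
$x_k$. They also apply to fused multiply-add, which omits the inner rounding.

Besides $c_i=\sum_k|x_k|$, we use the scale
$d_i=\bigl(\sum_k|x_k|(|s_{k-1}|+|s_k|)\bigr)^{1/2}$. It satisfies
\begin{equation}\label{eq:d}
 \sum_kx_k^2\le d_i^2,\qquad \sum_k|s_k^2-s_{k-1}^2|\le d_i^2,\qquad
 \max\{|x_k|,|s_k|\}\le d_i\le c_i .
\end{equation}
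These follow from $x_k=s_k-s_{k-1}$. For the last one, bound the $k$th term of
$d_i^2$ by $C_k^2-C_{k-1}^2$, where $C_k=\sum_{j\le k}|x_j|$.

\section{Two-sided error analysis of linear projection layers}

If the accumulator stayed on a fixed grid $g\Z$, step $k$ would add the variance
$v(x_k,g)$, whatever the earlier errors were. This suggests measuring each summand
against the grid of the exact partial sum. For $\theta>0$, define
\begin{equation}\label{eq:sigma}
 \sigma_i(\theta)^2=\sum_{k=1}^N v\bigl(x_k,\ulp(\theta s_k)\bigr).
\end{equation}
The vector $\sigma(\theta)$ is deterministic, takes $O(nm)$ operations to evaluate,
and is nondecreasing in $\theta$. The natural prediction is $\sigma(1)$. Replacing
$1$ by $1\pm\eps$ changes only the terms for which $|s_k|$ is within a relative
distance $\eps$ of a power of two.

We write $\|X\|_{L^p}=(\E|X|^p)^{1/p}$, and keep $\|\cdot\|_p$ for vector norms.

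\begin{theorem}[Two-sided forward error estimate]\label{thm:main}
Let $0<\eps\le1/2$, $\sigma^\pm=\sigma(1\pm\eps)$ and $r=uc/\eps$. The following
hold for all $n,m,h,W,b$.
\begin{enumerate}[label=(\roman*),leftmargin=2.4em]
\item For every output $i$,
\[
 \sigma_i^--r_i\;\le\;\|e_i\|_{L^2}\;\le\;\sigma_i^++3r_i .
\]
\item For $2\le p\le1/(2u)$, we have
$\|e_i\|_{L^p}\le\sqrt{p-1}\,\sigma_i^++18p\,r_i$.
\item Let $q$ be an even integer with $2\le q\le1/(4u)$, and put
$\tau=\sigma^++30\sqrt q\,r$. With probability at least $1-2^{1-q}$,
\[
 \bigl|\,\|e\|_2^2-\E\|e\|_2^2\,\bigr|\le6\sqrt q\,\|\tau\|_4^2+9q\,\|\tau\|_\infty^2
 \quad\text{and}\quad
 \|e\|_2\le\|\tau\|_2+3\sqrt q\,\|\tau\|_\infty .
\]
\end{enumerate}
If $16pNu^2\le\eps^2$, where $p=2$ in (i) and $p=2q$ in (iii), the same statements
hold with the alternative remainder $r=(u/\eps)(d+\sqrt N\,\sigma^+)$.
\end{theorem}

Taking $\eps=1/2$ gives
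$\sigma_i(1/2)-2uc_i\le\|e_i\|_{L^2}\le\sigma_i(2)+6uc_i$. Here $\sigma(1/2)$ and
$\sigma(2)$ are the natural predictions at $t+1$ and $t-1$ bits. The prediction is
thus correct on every input to within one bit, apart from a term of the size that
a relative perturbation $O(u)$ of the data can cause. The alternative remainder is
useful under heavy cancellation, where $d$ is much smaller than $c$.

\paragraph{Comparison with the Bienaym\'e--Chebyshev bound.}
Part (i) and Markov's inequality give, for every $\alpha\in(0,1)$ and with
probability at least $1-\alpha$,
\begin{equation}\label{eq:markov}
 \|e\|_2\le\alpha^{-1/2}\|\sigma^++3r\|_2 .
\end{equation}
At $\eps=1/2$, \eqref{eq:basic} gives
$\sigma_i^++3r_i\le(\frac34\sqrt N+6)uc_i$. This is at most $\sqrt N\,uc_i$ for
$N\ge576$, so \eqref{eq:markov} then implies \eqref{eq:source}.

\subsection{Grid changes and martingale moments}

Until Section~\ref{sec:vector} we fix one output and drop the index $i$. Both
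bounds compare the computation with deterministic grids $g_k=\ulp(\theta s_k)$. A
cost arises whenever this grid becomes coarser, which can happen at every other
step if $\theta s_k$ hovers around a power of two. A suitable choice of $\theta$
keeps the total cost small.

\begin{lemma}[Cost of grid changes]\label{lem:grid}
If $0<\theta_1<\theta_2\le2\theta_1$, there is $\theta\in[\theta_1,\theta_2]$ with
\[
 J(\theta):=\sum_{k=1}^Ng_k^2\,\one\{g_k>g_{k-1}\}
 \le\frac{\theta_2^3\,u^2d^2}{2(\theta_2-\theta_1)} .
\]
\end{lemma}

\begin{proof}
If $g_k>g_{k-1}$, the power of two $P=g_k/u$ satisfies
$|s_{k-1}|<P/\theta\le|s_k|$. Hence
$J(\theta)\le u^2\sum_k\sum_PP^2\,\one\{|s_{k-1}|<P/\theta\le|s_k|\}$, where $P$
runs over all powers of two. Integrate in $\theta$ and substitute $z=P/\theta$, so
that $P^2|d\theta|=\theta^3z\,|dz|$. The intervals $[P/\theta_2,P/\theta_1]$ have
disjoint interiors. By \eqref{eq:d},
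\[
 \int_{\theta_1}^{\theta_2}J(\theta)\,d\theta
 \le\theta_2^3u^2\sum_k\tfrac12|s_k^2-s_{k-1}^2|\le\tfrac12\theta_2^3u^2d^2 .
 \qedhere
\]
\end{proof}

We also need a moment inequality of Burkholder--Rosenthal type
\citep[compare][]{Pin94,Rio09}. Appendix~\ref{app:moments} proves this form of it.

\begin{lemma}\label{lem:moment}
Let $p\ge2$, and let $M_0=0,M_1,\dots,M_L$ be a martingale whose increments have
conditional variances $V_j$. Suppose that $|M_j-M_{j-1}|\le\beta_j$, where
$\beta_j$ is predictable and $\|\beta_j\|_{L^p}\le\beta$. Then
\[
 \|M_L\|_{L^p}\le(p-2)\beta+\Bigl((p-1)\sum_j\|V_j\|_{L^{p/2}}\Bigr)^{1/2}.
\]
\end{lemma}

In both directions, the feedback from an error of size $\mu$ will be bounded by
\[
 F(\mu)=\min\{2uc\mu/\eps,\;Nu^2\mu^2/\eps^2\}.
\]

\subsection{Upper bound by inserting roundings}\label{sec:upper}

Additional unbiased roundings can only increase the error in convex order. We insert
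them so that the original additions become exact, unless the accumulator has
strayed far from $s_k$.

\begin{proof}[Proof of (ii) and of the upper bound in (i)]
By Lemma~\ref{lem:grid}, choose $\theta\in[1+2\eps/3,1+\eps]$ with
$J(\theta)\le81u^2d^2/(16\eps)$. Put $\gamma_k=\max\{g_k,\ulp(x_k)\}$, so that
\begin{equation}\label{eq:gamma}
 \gamma_k\le\tfrac32u(|s_{k-1}|+|s_k|),\qquad \gamma_k\le\tfrac32ud .
\end{equation}
Starting from $Z_0=0$, define
\[
 A_k=R_{g_k}(Z_{k-1}),\qquad B_k=R_{\gamma_k}(x_k),\qquad Z_k=\SR(A_k+B_k).
\]
Lemma~\ref{lem:cx} gives $\hat s_k\preceq Z_k$ by induction. It therefore suffices
to bound $\mu=\|Z_N-s_N\|_{L^p}$. The variables $A_k-s_{k-1}$, $A_k+B_k-s_k$ and
$Z_k-s_k$, taken in this order for $k=1,\dots,N$, form a martingale. Each has
$L^p$ norm at most $\mu$.

\emph{Two grid properties.}
First, $Z_k\in g_k\Z$ if $g_k>0$. Indeed, $A_k+B_k$ lies on this grid, and SR either
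fixes it or rounds it to a coarser grid. Thus $A_k=Z_{k-1}$ unless $g_k>g_{k-1}$.
Second, $A_k\in\F$. Indeed, $A_k\ne Z_{k-1}$ requires $\ulp(Z_{k-1})<g_k$, and then
$A_k=jg_k$ for an integer $|j|\le1/u$.

\emph{The last rounding.}
Let $z=A_k+B_k$. If $|z|\le\theta|s_k|$, then $\ulp(z)\le g_k$ and $z\in\F$.
Otherwise $|z|\le\frac{\theta}{\theta-1}|z-s_k|\le\frac2\eps|z-s_k|$. Since
$\dist(z,\F)\le|B_k|$, in both cases
\begin{equation}\label{eq:last}
 v(z,\ulp(z))\le\min\Bigl\{\frac{2u}\eps|B_k|\,|z-s_k|,\;
 \frac{u^2}{\eps^2}(z-s_k)^2\Bigr\}.
\end{equation}

\emph{A self-bounding inequality.}
We apply Lemma~\ref{lem:moment} with two increments for each $k$, namely
$A_k-Z_{k-1}$ and $Z_k-A_k-x_k$. The first has magnitude at most $g_k$, and the
deterministic bounds $\frac14g_k^2\one\{g_k>g_{k-1}\}$ on its conditional variance
sum to $J(\theta)/4$. The second has magnitude at most
\[
 \gamma_k+u\bigl(|s_k|+|A_k-s_{k-1}|+\gamma_k\bigr)\le3ud+u|A_k-s_{k-1}| .
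\]
We may thus take $\beta=u(3d+\mu)$.

The conditional variance of the second increment is
$\Var B_k+\E[v(z,\ulp(z))\mid A_k]$. Here $\Var B_k\le v(x_k,g_k)+u^2x_k^2/4$. For
the other term, use \eqref{eq:last} together with $\E|B_k|=|x_k|$ and
$|z-s_k|\le|A_k-s_{k-1}|+\gamma_k$. Its $L^{p/2}$ norm is at most
\[
 \min\{(2u/\eps)|x_k|(\mu+\gamma_k),\;u^2\mu^2/\eps^2\}.
\]
By \eqref{eq:gamma}, these bounds sum to at most $F(\mu)+3u^2d^2/\eps$. Also
$\sum_ku^2x_k^2/4\le u^2d^2/(8\eps)$. Since $\frac{81}{64}+3+\frac18\le5$,
\begin{equation}\label{eq:master}
 \mu\le(p-2)u(3d+\mu)+
 \sqrt{p-1}\,\Bigl((\sigma^+)^2+\frac{5u^2d^2}\eps+F(\mu)\Bigr)^{1/2}.
\end{equation}

\emph{Solving the inequality.}
For either remainder, $ud\le\eps r\le r/2$, and so $5u^2d^2/\eps\le\frac52r^2$.
Write $\mu=a+w$ with $a=\sqrt{p-1}\,\sigma^+$. We may assume $w>0$.

Let $p=2$. For $r=uc/\eps$, \eqref{eq:master} gives
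$(\mu-r)^2\le a^2+\frac72r^2$. For the alternative remainder, it gives
$w\le\sqrt{5/2}\,ud/\eps+\sqrt Nu(a+w)/\eps\le\sqrt{5/2}\,r+w/4$. In both cases
$w\le3r$.

Now let $2\le p\le1/(2u)$ and $\rho=pr$. By \eqref{eq:basic},
$(\sigma^+)^2\le\frac32ud^2$, so $a\le d$. The first term of \eqref{eq:master} is
therefore at most $pu(4d+w)\le2\rho+w/2$. The second is at most
$\bigl(a^2+\rho^2+(p-1)F(\mu)\bigr)^{1/2}$.

For $r=uc/\eps$ we have $(p-1)F(\mu)\le2\rho(a+w)$. The second term is then at most
$a+\rho+\sqrt{2\rho w}\le a+4\rho+w/6$, which gives $w\le18\rho$. For the
alternative remainder, it is at most
$a+\rho+\sqrt{pN}\,u(a+w)/\eps\le a+2\rho+w/4$, which gives $w\le16\rho$.
\end{proof}

\subsection{Lower bound}

Away from grid changes, a step can add less variance than predicted only if the
error is already large.

\begin{proof}[Proof of the lower bound in (i)]
Let $Y_0=0$ and $Y_k=\SR(Y_{k-1}+x_k)$. Lemma~\ref{lem:cx} gives
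$Y_N\preceq\hat s_N$. The errors $E_k=Y_k-s_k$ form a martingale, so
$\mu=\|E_N\|_{L^2}$ satisfies $\mu\le\|e\|_{L^2}$ and $\mu^2=\sum_k\E V_k$. Here
$V_k=v(z,\ulp(z))$ with $z=Y_{k-1}+x_k=s_k+E_{k-1}$.

By Lemma~\ref{lem:grid}, choose $\theta\in[1-\eps,1-\eps/2]$ with
$J(\theta)\le u^2d^2/\eps$. We claim that, for every outcome,
\begin{equation}\label{eq:pathwise}
 v(x_k,g_k)\le V_k+\frac{g_k^2}4\one\{g_k>g_{k-1}\}
 +\min\Bigl\{\frac{2u}\eps|x_k||E_{k-1}|,\;\frac{u^2}{\eps^2}E_{k-1}^2\Bigr\}.
\end{equation}
If $g_k>g_{k-1}$ or $g_k\le2u|E_{k-1}|/\eps$, this follows from \eqref{eq:basic}.
In the remaining case, $P=g_k/u$ is a power of two and $|E_{k-1}|<\eps P/2$. Both
$|s_{k-1}|$ and $|s_k|$ are at least $P/\theta\ge(1+\eps/2)P$. Hence
$|Y_{k-1}|\ge P$ and $|z|\ge P$, so $Y_{k-1}\in g_k\Z$ and $\ulp(z)\ge g_k$.
Monotonicity and periodicity of $v$ give $V_k\ge v(z,g_k)=v(x_k,g_k)$, which proves
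the claim.

Taking expectations in \eqref{eq:pathwise} and summing yields
\[
 (\sigma^-)^2\le\mu^2+\frac{u^2d^2}{4\eps}+F(\mu).
\]
For $r=uc/\eps$, the right side is at most $(\mu+r)^2$. For the alternative
remainder, we may assume $\mu\le\sigma^-$, and then
$\sigma^-\le\mu+ud/\eps+\sqrt Nu\mu/\eps\le\mu+r$.
\end{proof}

\subsection{Concentration of the vector norm}\label{sec:vector}

The outputs are independent, since they use different draws. We follow the proof of
Bernstein's inequality, truncating its series at the moments that (ii) controls.
Below, $\mathrm e$ is Euler's number.

\begin{proof}[Proof of (iii)]
We may assume $\tau\ne0$. Put $X_i=e_i^2-\E e_i^2$. For $z\ge0$ and integers
$j\ge2$, we have $|z-1|^j\le z^j-(z-1)$. Scaling and taking expectations gives
$\E|X_i|^j\le\E e_i^{2j}$.

For $2\le j\le q$ we have $36j\le30\sqrt{q(2j-1)}$, so (ii) gives
$\|e_i\|_{L^{2j}}\le\sqrt{2j-1}\,\tau_i$. By Stirling's lower bound,
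\[
 \frac{\E|X_i|^j}{j!}\le\frac{(2j-1)^j}{j!}\tau_i^{2j}
 \le\frac{(2\mathrm e)^j}{\sqrt{2\pi\mathrm ej}}\tau_i^{2j}
 \le6(2\mathrm e)^{j-2}\tau_i^{2j}.
\]
Let $K=12\|\tau\|_4^4$, $B=2\mathrm e\|\tau\|_\infty^2$ and
$1/\lambda=\sqrt{K/q}+B$. The multinomial expansion and $\E X_i=0$ give
\[
 \E\Bigl(\sum_iX_i\Bigr)^q
 \le\frac{q!}{\lambda^q}\prod_i\Bigl(1+\sum_{j=2}^q\frac{\lambda^j\E|X_i|^j}{j!}\Bigr)
 \le\frac{q!}{\lambda^q}\exp\frac{\lambda^2K}{2(1-\lambda B)}
 \le\frac{q!\,\mathrm e^{q/2}}{\lambda^q}.
\]
By Markov's inequality, $|\sum_iX_i|$ exceeds $\sqrt{\mathrm e}\,q/\lambda$ with
probability at most $q!/q^q\le2^{1-q}$. Since $\sqrt{12\mathrm e}\le6$ and
$2\mathrm e^{3/2}\le9$, this proves the first inequality. The second follows from
$\E\|e\|_2^2\le\|\tau\|_2^2$ and $\|\tau\|_4^2\le\|\tau\|_2\|\tau\|_\infty$.
\end{proof}

\begin{corollary}[Limit laws]\label{cor:limit}
Consider a sequence of inputs, precisions and margins with $u\to0$. Let
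$r=uc/\eps$; if $Nu^2/\eps^2\to0$, the alternative remainder may be used instead.
Suppose that $\|\sigma^-\|_2/\|\sigma^+\|_2\to1$ and
$\|r\|_2/\|\sigma^+\|_2\to0$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item If $\|\sigma^+\|_\infty/\|\sigma^+\|_2\to0$, then
$\|e\|_2/\|\sigma(1)\|_2\to1$ in probability.
\item If $m=1$, then $e/\sigma(1)$ converges in law to a standard normal variable.
\end{enumerate}
\end{corollary}

\begin{proof}
By (i), $\E\|e\|_2^2\sim\|\sigma(1)\|_2^2$. Under the hypothesis of (a), the
deviation in (iii) is $o(\|\sigma(1)\|_2^2)$ for each fixed $q$. This proves (a).

For (b), write $\sigma=\sigma(1)$. With the notation of Section~\ref{sec:upper},
let $M=Z_N-s_N$ and $T=\sum_k(B_k-x_k)$. Martingale increments are orthogonal, so
\[
 (\sigma^-)^2\le\E T^2\le\E T^2+\E(M-T)^2=\E M^2\le(\sigma^++3r)^2 .
\]
Thus $\E T^2\sim\sigma^2$ and $\|M-T\|_{L^2}=o(\sigma)$. The terms of $T$ are
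independent and bounded by $\frac32ud\le r=o(\sigma)$. By Lindeberg's theorem,
$T/\sigma$, and hence $M/\sigma$, is asymptotically standard normal. Finally, if
$|f''|\le1$, both functions $z^2/2\pm f(z)$ are convex. As $e\preceq M$,
\[
 |\E f(e/\sigma)-\E f(M/\sigma)|\le\frac{\E M^2-\E e^2}{2\sigma^2}\longrightarrow0 .
 \qedhere
\]
\end{proof}

\section{Sharpness and consequences}

\subsection{The margin and the remainder}

For any input, the gap between $\sigma^+$ and $\sigma^-$ is small on average over
the scale of that input.

\begin{proposition}[The margin at a typical scale]\label{prop:scale}
Fix one output, multiply all its summands by $\lambda$, and let
$\langle\cdot\rangle$ denote the average over $\lambda\in[1,2]$. Let
$w_k=u|s_k|\min\{|x_k|,u|s_k|\}$, evaluated at $\lambda=1$. With absolute implied
constants,
\[
 \langle\sigma(1)^2\rangle=\Theta\Bigl(\sum_kw_k\Bigr),\qquad
 \langle(\sigma^+)^2-(\sigma^-)^2\rangle=O\Bigl(\eps\sum_kw_k\Bigr).
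\]
\end{proposition}

\begin{proof}
By \eqref{eq:basic}, the $k$th term of $(\sigma^+)^2$ is at most $6w_k$, so we may
assume $w_k>0$. This term differs from that of $(\sigma^-)^2$ only if a power of
two lies between $(1-\eps)\lambda|s_k|$ and $(1+\eps)\lambda|s_k|$. Such $\lambda$
form a set of measure $O(\eps)$. This proves both upper bounds.

For the lower bound, $g=\ulp(\lambda s_k)\ge u|s_k|/2$ takes at most two values, so
it is constant on an interval of length at least $1/2$. There
$v(\lambda x_k,g)\ge\frac g2\dist(\lambda x_k,g\Z)$. As $\lambda x_k$ sweeps an
interval of length at least $|x_k|/2$, its mean distance to $g\Z$ is at least a
constant times $\min\{|x_k|,g\}$.
\end{proof}

The remainder, including its factor $1/\eps$, is necessary on both sides.

\begin{proposition}[Optimality of the remainder]\label{prop:remainder}
There is an absolute constant $\kappa>0$ with the following property. For every
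power of two $\eps\le\kappa$ and every precision with $u\le\eps^2$, there are two
nonzero inputs with $m=1$ that satisfy, respectively,
\[
 \|e\|_{L^2}\ge\sigma^++\kappa uc/\eps
 \qquad\text{and}\qquad
 \|e\|_{L^2}\le\sigma^--\kappa uc/\eps .
\]
\end{proposition}

\begin{proof}[Proof sketch]
We build up an error of size $\eps$ and then move the exact sum to $1\pm2\eps$. The
accumulator now lies on either side of $1$ with constant probability. Further
summands $\pm u/2$ are added exactly below $1$ and with maximal variance above $1$,
whereas \eqref{eq:sigma} sees only one side. Appendix~\ref{app:remainder} gives the
complete proof.
\end{proof}

\subsection{The optimal worst-case coefficient}

Let $\Gamma(n,u)$ be the supremum of $(\E\|e\|_2^2)^{1/2}/\|c\|_2$ over all $m$ and
all inputs with $c\ne0$. The proof of \eqref{eq:source} amounts to showing
$\Gamma^2\le(1+u^2)^N-1$. Since Theorem~\ref{thm:main} is two-sided, it reduces the
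evaluation of $\Gamma$ to a deterministic optimization. For $\nu>0$, define
\[
 \Phi(\nu)=\max_{1\le a\le2,\ 0\le T\le a}\frac{I(a,T)-T^2/\nu}{a^2},
 \qquad I(a,T)=\int_{a-T}^a2^{\lfloor\log_2z\rfloor}\,dz .
\]

\begin{theorem}[Optimal coefficient]\label{thm:worst}
For every $n$ and every $0<\eps\le1/2$,
\begin{equation}\label{eq:worst}
 \Gamma(n,u)\le\frac{1+\eps}{1-u}\sqrt{u\,\Phi(Nu)}+\frac{3u}\eps .
\end{equation}
As $n\to\infty$ and $u\to0$, with no relation between them,
\[
 \Gamma(n,u)=\Bigl(1+O\bigl((u+1/n)^{1/4}\bigr)\Bigr)\sqrt{u\,\Phi(Nu)} .
\]
Moreover, $\frac{\nu}{4(1+\nu)}\le\Phi(\nu)\le\min\{\frac\nu4,\frac38\}$, and
$\Phi(\nu)\to\frac38$ as $\nu\to\infty$.
\end{theorem}

\begin{proof}
\emph{Properties of $\Phi$.}
The choice $T=\nu/(2+\nu)$, $a=1+T$ gives the lower bound, and $I(a,T)\le aT$ gives
$\Phi(\nu)\le\nu/4$. Also $I(a,a)/a^2=(a-2/3)/a^2$ has maximum $3/8$ on $[1,2]$,
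which gives the other upper bound and the limit. The ratio defining $\Phi$ is
unchanged when $a$ and $T$ are doubled, so the maximum may be taken over all $a>0$.
Concavity in $T$ gives $I(a,T)\le\lambda I(a,T/\lambda)$ for $\lambda\ge1$, and hence
\begin{equation}\label{eq:Phi}
 \Phi(\lambda\nu)\le\lambda\Phi(\nu)\qquad(\lambda\ge1).
\end{equation}

\emph{Upper bound.}
It suffices to treat $m=1$. Recall that $C_k=\sum_{j\le k}|x_j|\ge|s_k|$. Put
$G_k=\ulp((1+\eps)C_k)$ and $\delta_k=\dist(x_k,G_k\Z)\le\min\{|x_k|,uC_k\}$. The
intervals $[C_k-\delta_k,C_k]\subset[0,c]$ have disjoint interiors and total length
$L=\sum_k\delta_k$. On the $k$th interval, $G_k\le\ulp(\lambda z)$ with
$\lambda=(1+\eps)/(1-u)$. Monotonicity and the Cauchy--Schwarz inequality give
\begin{align*}
 (\sigma^+)^2\le\sum_k\delta_k(G_k-\delta_k)
 &\le\int_{c-L}^c\ulp(\lambda z)\,dz-\frac{L^2}N\\
 &=\frac u\lambda\Bigl(I(\lambda c,\lambda L)-\frac{(\lambda L)^2}{\lambda Nu}\Bigr)
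 \le\lambda u\,\Phi(\lambda Nu)\,c^2 .
\end{align*}
Now \eqref{eq:Phi} and Theorem~\ref{thm:main}(i) give \eqref{eq:worst}.

\emph{Lower bound.}
Let $n\ge2$, $\lambda=(1+u)/(1-\eps)$ and $\nu=(n-1)u/\lambda^2$. Let $(a,T)$ attain
$\Phi(\nu)$. Take $b=0$ and $h=(1,\dots,1)$. Obtain $x_1$ and $x_2=\dots=x_n=\xi$ by
rounding $(a-T)/(1-\eps)$ and $T/((1-\eps)(n-1))$ upward to $\F$. Then
$c\le\lambda a$, and $(1-\eps)s_k\ge a-T+(k-1)T/(n-1)$ for $1\le k\le n$. Since
$v(\xi,g)\ge\xi(g-\xi)$ for all $g$, a right Riemann sum gives
\[
 (\sigma^-)^2\ge uI(a,T)-\frac{\lambda^2T^2}{n-1}=ua^2\Phi(\nu)
 \ge\frac{n-1}{N\lambda^4}\,u\,\Phi(Nu)\,c^2,
\]
where the last step uses \eqref{eq:Phi}. By Theorem~\ref{thm:main}(i),
\[
 \Gamma(n,u)\ge\lambda^{-2}\sqrt{(n-1)/N}\,\sqrt{u\,\Phi(Nu)}-u/\eps .
\]
The lower bound on $\Phi$ implies $u\le2\sqrt{u+1/N}\,\sqrt{u\,\Phi(Nu)}$. Taking
$\eps=(u+1/N)^{1/4}$ in both bounds completes the proof.
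\end{proof}

Take $m$ copies of a nearly extremal column and let $m\to\infty$. By the law of
large numbers, no bound $\|e\|_2\le C\|c\|_2$ with $C<\Gamma(n,u)$ can hold in all
dimensions, at any fixed positive confidence level.

\paragraph{Numerical evaluation on DistilGPT-2.}
Table~\ref{tab:bounds} compares the two worst-case guarantees at the length of the
MLP down-projection. It uses only Markov's inequality and \eqref{eq:worst}, with
$\eps=1/2$ and $\Phi\le3/8$.

\begin{table}[ht]
\centering
\caption{Coefficient of $\|c\|_2$ at $n=3072$ and $\alpha=0.05$.}
\label{tab:bounds}
\begin{tabular}{lccccc}
\toprule
Significand bits $t$ & $4$ & $5$ & $6$ & $7$ & $8$\\
\midrule
Bound \eqref{eq:source} & $9.9\times10^{10}$ & $1.8\times10^3$ & $19.5$ & $4.73$ & $2.03$\\
From \eqref{eq:worst} & $5.02$ & $2.78$ & $1.59$ & $0.95$ & $0.58$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The variance penalty at the language-model head}

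\citet{CO26} attribute the loss of SR at the head to the penalty
$V_{\SR}=\frac12\operatorname{tr}(H\Sigma)$. Here $\Sigma$ is the covariance of the
logit errors, $H=\operatorname{diag}(\pi)-\pi\pi^\top$, and $\pi$ is the reference
softmax. If only the head is rounded, $\Sigma$ is diagonal, and
Theorem~\ref{thm:main}(i) gives
\[
 \sum_i\pi_i(1-\pi_i)\max\{\sigma_i^--r_i,0\}^2\;\le\;2V_{\SR}\;\le\;
 \sum_i\pi_i(1-\pi_i)(\sigma_i^++3r_i)^2 .
\]
They estimate this penalty from repeated emulated runs. The two bounds enclose it
without sampling.

\subsection{Limitations}

We assume ideal SR, sequential accumulation and an unbounded exponent range. The
proofs use the binary grid itself, whereas the proof of \eqref{eq:source} needs only
bounded mean-independent errors. The lower bound is empty when
$\sigma_i^-\le r_i$. Part (iii) covers failure probabilities down to
$2^{1-1/(4u)}$; for smaller ones, (ii) gives only a polynomial tail. The constants
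$18$ and $30$ are not optimized, and at very low precision \eqref{eq:markov} can be
the better numerical bound.

\section{Discussion and conclusion}

The SR error of a projection is governed by the residues of its summands on the
grids of its exact partial sums. For any reduction length, feedback from earlier
errors costs only a margin around the powers of two and a remainder of order
$uc/\eps$. Concentration and the optimal worst-case coefficient both follow from
this description.

Blocked and pairwise reductions remain open. There both operands of an addition
carry accumulated error, so the residue of the smaller operand is no longer
determined by the exact computation, and \eqref{eq:sigma} would have to be modified.

\appendix

\section{Proof of the moment inequality}\label{app:moments}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Put $K=p(p-1)/2$, $w_j=\|V_j\|_{L^{p/2}}$ and $\Delta_j=M_j-M_{j-1}$. Taylor's
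formula gives
\[
 |M_j|^p\le|M_{j-1}|^p+p|M_{j-1}|^{p-2}M_{j-1}\Delta_j
 +K(|M_{j-1}|+\beta_j)^{p-2}\Delta_j^2 .
\]
Condition on the past and apply H\"older's inequality. Whenever
$\|M_{j-1}\|_{L^p}\le\mu$, this yields
\begin{equation}\label{eq:step}
 \E|M_j|^p\le\mu^p+K(\mu+\beta)^{p-2}w_j .
\end{equation}
Let $\psi(T)=(p-2)\beta+\sqrt{(p-1)T}$. The weighted arithmetic--geometric mean
inequality gives $(\psi+\beta)^{p-2}(\psi-(p-2)\beta)\le\psi^{p-1}$. For $T>0$,
therefore,
\[
 (\psi^p)'=K\frac{\psi^{p-1}}{\psi-(p-2)\beta}\ge K(\psi+\beta)^{p-2}.
\]
Since $\psi$ is increasing,
$\psi(T+w)^p\ge\psi(T)^p+K(\psi(T)+\beta)^{p-2}w$ for all $T,w\ge0$. Together with
\eqref{eq:step}, this gives $\|M_j\|_{L^p}\le\psi(w_1+\dots+w_j)$ by induction.
\end{proof}

\section{Proof of optimality of the remainder}\label{app:remainder}

\begin{proof}[Proof of Proposition~\ref{prop:remainder}]
All asymptotic statements refer to $\eps\to0$, uniformly in $u\le\eps^2$. Let
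$\ell=4\eps^2/u^2$ and $\zeta\in\{-1,1\}$. The summands, which all lie in $\F$, are
in order:
\begin{enumerate}[leftmargin=2em,itemsep=0pt]
\item the term $3/4$;
\item a first block of $4\ell$ terms, alternately $u/4$ and $-u/4$;
\item the term $1/4+2\zeta\eps$, which is a multiple of $u$;
\item a second block of $\ell$ terms, alternately $u/2$ and $-u/2$.
\end{enumerate}
Then $c\le2+6\eps^2/u$, so $uc/\eps\le8\eps$.

\emph{The predicted variance.}
The two single terms contribute nothing to $(\sigma^\pm)^2$. In the first block the
grid is $u/2$, and the contribution is $4\ell u^2/16=\eps^2$. In the second block the
grid is $u/2$ if $\zeta=-1$ and $u$ if $\zeta=1$, for both signs of the margin. Hence
$(\sigma^\pm)^2=\eps^2$ if $\zeta=-1$, and $(\sigma^\pm)^2=2\eps^2$ if $\zeta=1$. It
suffices to find a constant $\kappa_0>0$ such that, for both values of $\zeta$ and
all small $\eps$,
\begin{equation}\label{eq:target}
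 (1+\kappa_0)\eps^2\le\E e^2\le(2-\kappa_0)\eps^2 .
\end{equation}

\emph{Negligible contributions.}
Write $\E e^2=\sum_k\E V_k$, where $V_k$ is the conditional variance of step $k$,
and let $E^*=\max_k|\hat s_k-s_k|$. Theorem~\ref{thm:main}(i) and Doob's inequality
give $\|E^*\|_{L^2}=O(\eps)$. The event $\Omega=\{E^*\le1/8\}$ thus has probability
$1-O(\eps^2)$. Within the blocks, $V_k\le u^2(2+E^*)$. The complement of $\Omega$
therefore contributes $O(\ell u^2\eps^2)=o(\eps^2)$ to these steps. The two single
terms contribute $O(u^2)$.

\emph{The first block.}
While the error is at most $1/8$ in magnitude, each step rounds a midpoint of
$(u/2)\Z$, so the error is a simple random walk with steps $\pm u/4$. This block
contributes $(1+o(1))\eps^2$. By the central limit theorem, the error at its end,
divided by $\eps$, is asymptotically standard normal. On $\Omega$ the next term
changes the error by at most $u$. Hence the accumulator enters the second block in
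$[1-4\eps,1-3\eps]$ with probability bounded below, and likewise in
$[1+3\eps,1+4\eps]$.

\emph{The second block.}
On $\Omega$, every step has $V_k\le u^2/4$, so these variances sum to at most
$\eps^2$. If the block starts in $[1-4\eps,1-3\eps]$, every step is exact and the sum
is $0$. If it starts in $[1+3\eps,1+4\eps]$, the error follows a simple random walk
with steps $\pm u/2$ at least until it has moved by $3\eps/2$. By Kolmogorov's
inequality, with conditional probability at least $5/9$ it does not move that far in
$\ell$ steps, and then the sum equals $\eps^2$. The expected contribution of the
block, divided by $\eps^2$, is thus bounded away from $0$ and from $1$. This proves
\eqref{eq:target}.
\end{proof}

\end{document}
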